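# The Exact Price of Interpolation, and When Gradient Methods Pay It

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy does a learner give up by fitting noiseless data exactly? Recent work answers this question up to constant factors. We find the leading term. In noiseless linear regression with $n$ bounded examples in dimension $d$, the minimax risk of interpolation is $(1+o(1))\log\min\{n,d\}/(8n)$ as $\min\{n,d\}\to\infty$, and the minimum-norm interpolator attains it. For realizable quadratics with population trace at most $\tau$, the leading term is $(1-N^{-1/n})/8$, where $N=\min\{d,n\tau\}$. The price is unchanged if training error $1/(nN)$ is allowed. We then determine the order of the worst-case risk of gradient descent and fixed-dataset SGD on quadratics for every sample size, dimension, trace budget and horizon. Both methods reach the interpolation scale after order $\min\{n,1+\log N\}$ passes, where the previous theorem required order $d$ passes. This settles the finite-time problem left open in that work.

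## 1 Introduction

Anonymous (2026) showed that exact fitting has a cost even when labels are noiseless. Their main theorem concerns linear regression with features and target in the unit ball. The unrestricted minimax risk is $\Theta(1/n)$, while the minimax risk of interpolation is $\Theta(\min\{\log(1+n),1+\log d\}/n)$. For quadratic losses with population trace at most $\tau$, they show that interpolation has minimax risk of order

$$\Psi(n,d,\tau)=\frac1n\min\{n,\ \log(1+n\tau),\ 1+\log d\}.$$

They prove the same order for averaged gradient descent (GD) and stochastic gradient descent (SGD) at horizons $T\ge32nd$. We strengthen these results, their Theorems 3.1 and 3.2, by answering two questions.

**What is the price exactly, and does approximate fitting avoid it?** The explicit upper and lower constants in the earlier bounds differ by a factor of several hundred. They leave room for an interpolator far better than the minimum-norm solution. The minimax lower bound also applies only at zero training error. We show that neither a different interpolator nor a small positive training error improves the leading term.

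**How soon does training incur the price?** At $d=n$, $\tau=1$ and $T=\lceil n\log n\rceil$, Anonymous (2026, Eq. (N.1)) place the worst-case risk between orders $\log\log n/n$ and $\log n/n$, and leave the answer open. We show that it is $\Theta(\log n/n)$, as one case of a law valid for all parameters.

Our contributions are:

1. **Exact minimax price (§3).** We identify the leading term in both models, including the passage from logarithmic to constant risk. The lower bound extends to approximate interpolators.
2. **The dimension–trace law at every horizon (§4).** The worst-case risk of both methods on quadratics is $\Theta(\min\{\tau,1/T\}+\min\{T/n^2,\Psi\})$. The main difficulty is to force risk of order $L/n$ within $O(L)$ passes in dimension $e^{O(L)}$. This dimension is optimal up to the constant in the exponent.

## 2 Statistical setup and gradient methods

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$. Constants are universal unless a dependence is indicated.

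**Observation models.** A *quadratic* instance has a target $w^*\in\mathbb R^d$ with $\|w^*\|\le1$ and a random matrix $0\preceq H_z\preceq I$. Its mean $H$ satisfies $\operatorname{tr}H\le\tau$. The learner sees $n$ independent loss functions $f(w;z)=\frac12\|w-w^*\|_{H_z}^2$. In *regression*, $H_z=xx^\top$ with $\|x\|\le1$, the learner sees $(x,x^\top w^*)$, and $\tau=1$.

Let $H_1,\dots,H_n$ be the sample Hessians and $H_S$ their average. The population and empirical risks are $F(w)=\frac12\|w-w^*\|_H^2$ and $F_S(w)=\frac12\|w-w^*\|_{H_S}^2$.

**Risk and estimators.** Estimators may be randomized and may return any vector of $\mathbb R^d$. Let $\mathcal R_{\rm fit}(\varepsilon)$ be the minimax value of $\mathbb EF(\widehat w)$ over estimators that satisfy $\mathbb EF_S(\widehat w)\le\varepsilon$ on every instance. The minimax risk of interpolation is $\mathcal R_{\rm int}=\mathcal R_{\rm fit}(0)$.

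Put $u=-w^*$. The minimum-norm interpolator has error $P_Su$, where $P_S$ projects onto $\ker H_S$. We denote its worst-case expected risk by $\mathcal R_{\rm mn}$.

**Gradient methods.** As in Anonymous (2026), the step size is $1/4$, SGD draws independent uniform indices from the fixed sample, and the output is $\bar w_T=T^{-1}\sum_{t=1}^Tw_t$. By translation we take $w_1=0$. We call $T/n$ the number of passes. For $\mathsf A\in\{\mathrm{GD},\mathrm{SGD}\}$, let $\mathcal R_{\mathsf A}=\mathcal R_{\mathsf A}(n,d,T;\tau)$ be the worst-case expected risk over quadratic instances.

The GD error is $g_T(H_S)u$, where $g_T(x)=T^{-1}\sum_{t=0}^{T-1}(1-x/4)^t$. On $[0,1]$,

$$0\le g_T(x)\le1,\qquad xg_T(x)\le4/T,\qquad 1-g_T(x)\le Tx/4.\tag{2.1}$$

Given the sample, the mean of the SGD output equals the GD output. Jensen's inequality therefore gives $\mathcal R_{\rm SGD}\ge\mathcal R_{\rm GD}$.

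**Scales.** For $\tau\ge1/n$ and $x\ge1$, define

$$N=\min\{d,n\tau\},\qquad \Lambda=\min\{n,1+\log N\},\qquad q_n(x)=1-x^{-1/n}.$$

Then $\Psi=\Theta(\Lambda/n)$. Concavity of $1-e^{-t}$ gives

$$\tfrac12\min\Big\{1,\frac{\log x}n\Big\}\le q_n(x)\le\min\Big\{1,\frac{\log x}n\Big\},\qquad q_n(x^a)\ge a\,q_n(x)\quad(0\le a\le1).\tag{2.2}$$

## 3 The exact price of interpolation

**Theorem 3.1 (Exact price of exact and approximate fitting).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, in both models, for all $n,d\ge1$, $\tau\ge1/n$ and $0\le\varepsilon\le1/n$,*

$$\frac{1-\delta}8\,q_n\Big(\min\Big\{N,\frac1{n\varepsilon}\Big\}\Big)-\frac{C_\delta}n\ \le\ \mathcal R_{\rm fit}(\varepsilon)\ \le\ \mathcal R_{\rm int}\ \le\ \mathcal R_{\rm mn}\ \le\ \frac{1+\delta}8\,q_n(N)+\frac{C_\delta}n .\tag{3.1}$$

*Here $1/0=\infty$. Consequently, as $\min\{n,N\}\to\infty$,*

$$\mathcal R_{\rm int}=(1+o(1))\,\frac{1-N^{-1/n}}8 .$$

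*In regression this reads*

$$\mathcal R_{\rm int}=(1+o(1))\,\frac{\log\min\{n,d\}}{8n}.$$

*The same asymptotics hold for $\mathcal R_{\rm mn}$, and for $\mathcal R_{\rm fit}(\varepsilon)$ whenever $\varepsilon\le1/(nN)$.*

**Remark 3.1 (Where the constant comes from).** To leading order, $q_n(N)$ is the largest population curvature that a direction can have while escaping the sample. The part of the target in such directions is learned well. Error must therefore be moved into them from directions of low curvature. An orthogonal projection can move at most a quarter of the squared norm from a subspace into its orthogonal complement. The loss contributes a further factor $1/2$.

The lower bound meets the same constant by hiding the target among $k$ true coordinates and about $k$ spurious ones. Appendices A and B give the proofs.

**Remark 3.2 (The threshold for training error).** GD stopped at $T=n$ has training error and population risk $O(1/n)$ (Lemma D.3). By (3.1), no estimator with training error $o(1/n)$ keeps worst-case risk $O(1/n)$ once $\min\{n,N\}\to\infty$. In regression with $d\ge n^c$, for fixed $c>0$, training error $n^{-1-c}$ already forces order $\log n/n$.

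## 4 When training incurs the price

**Theorem 4.1 (Dimension–trace law at every horizon).** *Consider the quadratic model with $n,d,T\ge1$ and $0<\tau\le d$.*

**(i) All horizons.** *For both GD and SGD,*

$$\mathcal R_{\mathsf A}(n,d,T;\tau)=\Theta\Big(\min\Big\{\tau,\frac1T\Big\}+\min\Big\{\frac T{n^2},\Psi(n,d,\tau)\Big\}\Big).\tag{4.1}$$

**(ii) The exact price after polylogarithmically many passes.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, if $\tau\ge1/n$ and $T\ge C_\delta n\Lambda^{C_\delta}$, then*

$$\Big|\mathcal R_{\rm GD}-\frac{q_n(N)}8\Big|\le\delta\,q_n(N)+\frac{C_\delta}n .$$

The hard instance in (i) is allowed to depend on $T$, as in the definition of $\mathcal R_{\mathsf A}$.

**Corollary 4.2 (Sharp onset time).** *If $\tau\ge1/n$ and $T\ge n$, then $\mathcal R_{\mathsf A}=\Theta(\min\{T/n,\Lambda\}/n)$. The threshold $32nd$ can thus be replaced by $n\Lambda$, which has optimal order. In particular,*

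$$\mathcal R_{\mathsf A}(n,n,\lceil n\log n\rceil;1)=\Theta(\log n/n).$$

**Remark 4.1 (How training finds rare directions quickly).** A coordinate of curvature $L/n$ is missed with probability about $e^{-L}$. In the earlier construction, GD needs $e^{\Theta(L)}$ passes to concentrate its error on such coordinates.

Our coordinates are tuples of independently observed sites, and a tuple is penalized when any of its sites is observed. Linear constraints tie tuples of consecutive lengths together. Symmetry of these constraints lets error reach unpenalized tuples of length $L$ in $O(L)$ passes.

One layer of this construction uses dimension $e^{O(L\log L)}$, which is too large for (4.1). We therefore compose layers, choosing weights so that the losses from successive layers have a bounded product. Appendices C and D give the details.

## 5 Related work

**Interpolation and approximate fitting.** The closest work is Anonymous (2026), whose models we use. Our minimax lower bound extends their hidden-coordinate family, which combines one shared constraint with missing coordinate penalties. They trace the coupon-collector idea to Auer & Ortner (2007). Høgsgaard et al. (2026) prove a related logarithmic penalty under cutoff loss. Ghosh & Belkin (2022) study the tradeoff between training and test error under label noise. Burla & Livni (2026) show that all sufficiently accurate empirical minimizers can fail for nonsmooth Lipschitz losses.

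**Gradient methods.** The upper bound $O(1/T+T/n^2)$ is known from stability analyses (Lei & Ying, 2020; Nikolakakis et al., 2023), as summarized by Zhang et al. (2025). We include a short proof for completeness. The upper bound $O(1/T+\Psi)$ is due to Anonymous (2026). Our contribution in (4.1) is a matching lower bound on quadratics under every dimension and trace budget.

**Tools.** Lemma A.1 combines the matrix Laplace method of Tropp (2012) with the function $e^x-1-x$, which Hsu et al. (2012) used to remove the ambient dimension. The systems in Appendix C are a form of monotone span program (Karchmer & Wigderson, 1993).

Two ideas there are adapted from the dual adversary solutions for quantum group testing of Belovs (2015) and Ambainis et al. (2016): witnesses supported on tuples with exactly one blocked entry, and square-root weights across tuple lengths. The weights in our recursion are suggested by the near-extremizers of Hardy's inequality.

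## 6 Discussion and conclusion

Minimum-norm interpolation is asymptotically minimax among interpolators, including the constant. On worst-case quadratics, gradient training pays the price to within a constant factor after order $\Lambda$ passes.

Three questions remain open. We do not match the lower bound in (3.1) throughout the range $1/(nN)<\varepsilon<1/n$. The instances for Theorem 4.1 have Hessians of high rank, so they do not determine the finite-time risk in rank-one regression. We also do not determine the leading constant of the unrestricted minimax risk.

---

**Proof guide.** Appendices A and B prove the two outer inequalities of (3.1). The inner ones hold by definition. Appendix C builds the finite-time instances, and Appendix D proves Theorem 4.1.

## A The upper bound with the exact constant

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $Y$ and a bounded random symmetric matrix $X$,

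$$\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}e^{Y+\log\mathbb Ee^X}.$$

**Lemma A.1 (Curvature deviations).** *Let $0\preceq A_i\preceq I$, $i\le n$, be i.i.d. $d\times d$ matrices with mean $A$ and average $A_S$. Suppose $\operatorname{tr}A\le\tau$ and $\tau\ge1/n$. For $s\in\mathbb R$, put*

$$M=snA_S-n\log(I+(e^s-1)A),\qquad Z=\max\{0,\lambda_{\max}(M)\}.$$

*Then $\mathbb Ee^Z\le c_sN$, where $c_s=2(e^s-s)$.*

*Proof.* Convexity gives $\mathbb Ee^{sA_i}\preceq I+(e^s-1)A$. Apply the cited inequality $n$ times and use operator monotonicity of the logarithm. This gives $\mathbb E\operatorname{tr}e^M\le d$, so $\mathbb Ee^Z\le1+d\le c_sd$.

Next, $-\mathbb E\operatorname{tr}M\le(e^s-1-s)n\tau$. Let $\psi(x)=e^x-1-x\ge0$. Then

$$\mathbb E\psi(Z)\le\mathbb E\operatorname{tr}\psi(M)=(\mathbb E\operatorname{tr}e^M-d)-\mathbb E\operatorname{tr}M\le(e^s-1-s)n\tau .$$

Since $e^x\le2+2\psi(x)$ and $n\tau\ge1$, we also have $\mathbb Ee^Z\le c_sn\tau$. ∎

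**Proposition A.2.** *Let $\tau\ge1/n$, and let $G$ be a sample-dependent matrix with $0\preceq G\preceq I$ and $\|GH_S\|\le4/n$. For every deterministic $u$ with $\|u\|\le1$,*

$$\tfrac12\mathbb E\|Gu\|_H^2\le\frac{1+\delta}8q_n(N)+\frac{C_\delta}n .$$

This applies to $G=P_S$ and, by (2.1), to $G=g_T(H_S)$ for $T\ge n$.

*Proof.* Write $q=q_n(N)$. Fix $a,\theta,s\ge1$ and put $\beta=1-e^{-\theta}$. Let $Q$ project onto the eigenspaces of $H$ with eigenvalue above $a/n$. Split $Gu$ into $h=QGu$ and $l=(I-Q)Gu$. Then $\|Gu\|_H^2\le\|h\|_H^2+a/n$.

*The norm of $h$.* Let $y=H^+Qu$. Then $Hy=Qu$, $\|y\|\le n/a$ and $\|y\|_H^2\le n/a$. We have

$$GQu=GH_Sy+G(H-H_S)y,\qquad \mathbb E\|(H-H_S)y\|^2\le\|y\|_H^2/n\le1/a .$$

Thus $(\mathbb E\|GQu\|^2)^{1/2}\le5/\sqrt a$. Moreover,

$$\|QG(I-Q)\|=\|Q(G-\tfrac12I)(I-Q)\|\le\tfrac12 .$$

Hence $\mathbb E\|h\|^2\le\kappa:=(\frac12+5/\sqrt a)^2$.

*The curvature of $h$.* If $\log N>\theta n$, then $q>\beta$, so $\mathbb E\|h\|_H^2\le\kappa q/\beta$.

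Suppose now that $\log N\le\theta n$. Concavity gives $(\log N)/n\le\theta q/\beta$. Apply Lemma A.1 to the $H_i$ with parameter $-\theta$. For each unit vector $v$, Jensen's inequality for its spectral measure gives

$$-\log(1-\beta\|v\|_H^2)\le -v^\top\log(I-\beta H)v\le Z/n+\theta\|v\|_{H_S}^2 .$$

The function $1-e^{-x}$ is increasing and 1-Lipschitz on $[0,\infty)$. Since $\|h\|\le1$, it follows that

$$\beta\|h\|_H^2\le q\|h\|^2+\frac{(Z-\log N)_+}n+\theta\|h\|_{H_S}^2 .\tag{A.1}$$

Here $\mathbb E(Z-\log N)_+\le\mathbb Ee^Z/N\le c_{-\theta}$.

For the last term, let $A_i=(I-Q)H_i(I-Q)$, whose mean is at most $(a/n)I$. Then

$$\|h\|_{H_S}^2\le2\|Gu\|_{H_S}^2+2\|l\|_{H_S}^2\le8/n+2\|A_S\| .$$

Lemma A.1 with parameter $s$ gives $sn\,\mathbb E\|A_S\|\le\log(c_sN)+e^sa$. Substituting into (A.1), we obtain in both cases

$$\mathbb E\|Gu\|_H^2\le\Big(\frac\kappa\beta+\frac{2\theta^2}{\beta^2s}\Big)q+\frac{C_{a,\theta,s}}n .$$

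Choose $a$ and $\theta$, and then $s$, so large that the coefficient of $q$ is at most $(1+\delta)/4$. ∎

## B The lower bound for approximate interpolators

Put $M=\min\{N,1/(n\varepsilon)\}$ and fix a large integer $k$ depending on $\delta$. If $M$ or $n$ is bounded in terms of $\delta$, then $q_n(M)\le C_\delta/n$ by (2.2), and there is nothing to prove. Assume that both are large, and set

$$m=\Big\lfloor\frac M{2\log M}\Big\rfloor,\qquad p=q_n\Big(\frac{m-k}k\Big).$$

Then $m\le d$, $mn\varepsilon\le1$, $mp\le M/(2n)\le\tau/2$ and $(m-k)(1-p)^n=k$.

**The family.** Work in the first $m$ coordinates. Let $J$ be a uniform $k$-subset of $[m]$, and put $w^*=\mathbf 1_J/\sqrt k$ and $b=\mathbf 1_{[m]}/\sqrt m$.

- In regression, $x=b$ with probability $1/2$, $x=e_j$ with probability $p$ for each $j\in[m]\setminus J$, and $x=0$ otherwise.
- In the quadratic model, $H_z=\frac1nbb^\top+(1-\frac1n)\operatorname{diag}(\xi)$. Here $\xi_j=0$ on $J$, and the other $\xi_j$ are independent Bernoulli$(p)$ variables. The population trace is at most $1/n+mp\le\tau$, because $n\tau\ge M\ge2$.

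Let $U\supseteq J$ be the set of coordinates whose own penalty never appears in the sample, and let $K=|U|-k$. Then $\mathbb EK=k$. The absence events are independent or pairwise negatively correlated, so $\operatorname{Var}K\le k$.

**The posterior.** The value $b^\top w^*=\sqrt{k/m}$ does not depend on $J$, and $w^*$ vanishes on every penalized coordinate. Every $k$-subset of $U$ therefore gives the complete observations the same likelihood. Given the sample and the output $w$, the set $J$ is uniform among these subsets.

In both models, $F(w)\ge(1-\frac1n)\frac p2\sum_{j\in[m]\setminus J}w_j^2$. Averaging over $J$ and applying Cauchy–Schwarz gives

$$\mathbb E[F(w)\mid S,w]\ge\Big(1-\frac1n\Big)\frac p2\cdot\frac K{(k+K)^2}\Big(\sum_{j\in U}w_j\Big)^2.\tag{B.1}$$

**The fitting constraint.** In the quadratic model, and in regression whenever $b$ is observed,

$$2nF_S(w)\ge\frac1m\Big(\sum_{j\le m}w_j-\sqrt k\Big)^2+\frac12\sum_{j\in[m]\setminus U}w_j^2 .$$

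Cauchy–Schwarz then gives $\big|\sum_{j\in U}w_j-\sqrt k\big|\le\sqrt{6mnF_S(w)}$.

By Markov's and Chebyshev's inequalities, with probability at least $1-2k^{-1/2}-2^{-n}$, this bound holds together with $F_S(w)\le\sqrt k\,\varepsilon$ and $|K-k|\le k^{3/4}$. This event is determined by $(S,w)$. By (B.1), the Bayes risk is at least

$$\Big(1-\frac1n\Big)\big(1-2k^{-1/2}-2^{-n}\big)\,\frac p2\cdot\frac{(k-k^{3/4})(\sqrt k-\sqrt6\,k^{1/4})^2}{(2k+k^{3/4})^2}.$$

For large $k$ and $n$, this is at least $(1-\delta/2)p/8$. For fixed $k$, we have $\log((m-k)/k)/\log M\to1$ as $M\to\infty$. Thus (2.2) gives $p\ge(1-\delta/2)q_n(M)$. Some fixed $J$ has risk at least the Bayes risk. Together with Proposition A.2, this proves Theorem 3.1. ∎

## C Instances that overfit quickly in small dimension

### C.1 Systems and their quadratic instances

Fix $\rho\in(0,1)$. A *system* consists of:

- a finite set of *sites*, each independently *open* with probability $\rho$;
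- a finite set $\mathcal A$ of coordinates, each with a *support* $C_\alpha$, which is a set of sites;
- *lengths* $\lambda_\alpha\ge0$ with $\sum_\alpha e^{-\lambda_\alpha}\le1$;
- a subspace $V\subseteq\mathbb R^{\mathcal A}$ and a vector $u\in\mathbb R^{\mathcal A}$.

Only the states of the sites are random. The lengths serve to count coordinates: at most $e^t$ coordinates have length at most $t$.

A coordinate is *blocked* if its support contains a site that is not open. Let $B$ project onto the blocked coordinates, and let $v$ be the orthogonal projection of $u$ onto $V\cap\ker B$. Since $u-v\in V^\perp+\operatorname{ran}B$, there is a *witness* $y$ satisfying

$$By=y,\qquad\langle u-v,w\rangle=\langle y,w\rangle\quad\text{for all }w\in V.\tag{C.1}$$

Take the witness of least norm. We track four random statistics:

$$\varphi=\|v\|^2,\qquad\Delta=\sum_\alpha|C_\alpha|v_\alpha^2,\qquad\Xi=\sum_\alpha\lambda_\alpha v_\alpha^2,\qquad W=\|y\|^2 .$$

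Below, $\Delta$ controls risk, $\Xi$ controls log-dimension, and $W$ controls the number of passes. Multiplying $u$ by $t$ multiplies all four statistics by $t^2$.

The *one-site system* has one site, one coordinate supported on it, length $0$, $V=\mathbb R$ and $u=\rho^{-1/2}$. Its statistics are

$$\varphi=\Delta=\mathbf 1\{\text{open}\}/\rho,\qquad\Xi=0,\qquad W=\mathbf 1\{\text{not open}\}/\rho .$$

**Lemma C.1 (From a system to an instance).** *Let $n\ge2$, and let $\Pi$ project onto a deterministic set $\mathcal K\subseteq\mathcal A$. Suppose $\Pi u=u$ and $\|u\|=1$. There is a quadratic instance on $\mathbb R^{\mathcal K}$, with initial error $u$, whose sample determines the open sites and for which*

$$H\succeq\Big(1-\frac1n\Big)\operatorname{diag}\big(1-\rho^{|C_\alpha|/n}\big),\qquad n\operatorname{tr}H\le|\mathcal K|\Big(1+\max_\alpha|C_\alpha|\log\frac1\rho\Big),\tag{C.2}$$

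$$\|g_T(H_S)u-\Pi v\|\le4\sqrt{\frac{n(W+1)}T}+\sqrt{\frac T{4n}}\,\|v-\Pi v\| .\tag{C.3}$$

*Proof.* Each observation marks each site independently with probability $1-\rho^{1/n}$. Call a site open if it is never marked. Let $B_z$ project onto the coordinates whose support is marked by observation $z$, and let $P$ project onto $V^\perp$. Take $w^*=-u$ and

$$H_z=\Pi\Big[\Big(1-\frac1n\Big)B_z+\frac1nP\Big]\Pi .$$

Then $0\preceq H_z\preceq I$, and taking expectations gives (C.2).

For $w\in\mathbb R^{\mathcal K}$, we have $n\|w\|_{H_S}^2\ge\frac12\|Bw\|^2+\|Pw\|^2$. By (C.1), $\|u-v\|\le1$ and Cauchy–Schwarz,

$$\langle u-\Pi v,w\rangle=\langle y,Bw\rangle+\langle u-v-y,Pw\rangle\le2\sqrt{n(W+1)}\,\|w\|_{H_S}.$$

Apply this to $w=g_T(H_S)w_0$ for unit vectors $w_0$. By (2.1),

$$\|g_T(H_S)(u-\Pi v)\|\le4\sqrt{n(W+1)/T}.$$

Since $B\Pi v=0$ and $Pv=0$, we also have $\|\Pi v\|_{H_S}^2\le\|v-\Pi v\|^2/n$. Again by (2.1),

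$$\|(I-g_T(H_S))\Pi v\|^2\le\frac T4\|\Pi v\|_{H_S}^2\le\frac T{4n}\|v-\Pi v\|^2 .$$

The triangle inequality gives (C.3). ∎

### C.2 The tensor step

Fix integers $m,\ell\ge1$ and weights $a_0\in\{0,1\}$, $a_1,\dots,a_\ell>0$. Take $m$ copies of a system on disjoint sets of sites. Let $\bar V$ be the direct sum of their subspaces. Form $\bar u,\bar v,\bar y$ by concatenating their vectors and dividing by $\sqrt m$. Let $\bar\varphi,\bar\Delta,\bar\Xi,\bar W$ be the averages of their statistics. Then

$$\|\bar v\|^2=\langle\bar u,\bar v\rangle=\bar\varphi,\qquad\|\bar y\|^2=\bar W .$$

The new system has *levels* $s=0,\dots,\ell$. A coordinate at level $s$ is an $s$-tuple $(\alpha_1,\dots,\alpha_s)$ of coordinates from the copies. Its support is $\bigcup_iC_{\alpha_i}$, and its length is $\log2+\sum_i(\lambda_{\alpha_i}+\log2m)$. Level $s$ contributes at most $2^{-s-1}$ to $\sum e^{-\lambda}$, so these lengths are admissible.

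The subspace $V'$ consists of the vectors $w=(\sqrt{a_s}\,X_s)_{s=0}^\ell$ of the following form. The tensor $X_\ell\in\bar V^{\otimes\ell}$ is symmetric, and $X_{s-1}$ is obtained by contracting one factor of $X_s$ with $\bar u$.

If $a_0=1$, let $u'$ be the unit vector at level $0$. If $a_0=0$, let $u'$ be $\bar u/\sqrt{a_1}$, placed at level $1$. In both cases, $\langle u',w\rangle=X_0$ on $V'$.

**Lemma C.2 (Tensor step).** *If $\bar\varphi=0$, then $v'=0$ and $W'\le\bar W/a_1$. Otherwise, put*

$$R=\sum_{s=0}^\ell a_s\bar\varphi^{-s},\qquad\omega_s=\frac{a_s\bar\varphi^{-s}}R,\qquad\Omega_s=\sum_{t\ge s}\omega_t .$$

*Then level $s$ of $v'$ equals $R^{-1}\sqrt{a_s}\,(\bar v/\bar\varphi)^{\otimes s}$, and*

$$\varphi'=\frac1R,\qquad W'\le\bar W\sum_{s=1}^\ell\frac{\bar\varphi^{\,s-1}\Omega_s^2}{s\,a_s}.\tag{C.4}$$

*Proof.* If $\bar\varphi=0$, then $X_0=\langle\bar u,X_1\rangle=\langle\bar y,X_1\rangle$ on $V'$. This proves the first claim.

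Otherwise, let $z$ be the vector claimed to equal $v'$. It lies in $V'$, vanishes on blocked coordinates, and has $\|z\|^2=1/R$. For $w\in V'$, set $M_s=\langle\bar v^{\otimes s},X_s\rangle$. Then

$$\langle u'-z,w\rangle=M_0-\sum_s\omega_sM_s=\sum_{s=1}^\ell\Omega_s(M_{s-1}-M_s).$$

By (C.1) and the symmetry of $X_s$,

$$M_{s-1}-M_s=\langle(\bar u-\bar v)\otimes\bar v^{\otimes(s-1)},X_s\rangle=\langle Y_s,X_s\rangle,$$

where

$$Y_s=\frac1s\sum_{i=1}^s\bar v^{\otimes(i-1)}\otimes\bar y\otimes\bar v^{\otimes(s-i)} .$$

The tensor $Y_s$ is supported on blocked coordinates. Its $s$ summands are orthogonal because $\bar y\perp\bar v$. Therefore $\|Y_s\|^2=\bar W\bar\varphi^{\,s-1}/s$.

The blocked vector with levels $\Omega_sY_s/\sqrt{a_s}$, $s\ge1$, thus represents $u'-z$ on $V'$. In particular, $u'-z$ is orthogonal to every vector of $V'$ that vanishes on blocked coordinates. Hence $z=v'$, and (C.4) follows. ∎

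**Sampling description.** When $\bar\varphi>0$, the squared entries of $v'$, divided by $\varphi'$, form a probability distribution on coordinates. To sample from it, choose level $s$ with probability $\omega_s$. Then make $s$ independent draws from the distribution $\bar v_\alpha^2/\bar\varphi$.

Each draw has mean support size $\bar\Delta/\bar\varphi$ and mean length $\bar\Xi/\bar\varphi$. If always $\varphi\le b$, a draw lands in any specified copy with probability at most $b/(m\bar\varphi)$. Draws in different copies have disjoint supports.

### C.3 A recursion with bounded total loss

**Lemma C.3.** *Let $\rho=1/2$. There are universal constants $b_0\in\mathbb N$ and $C$ with the following property. For each $j\ge0$, with $b_j=b_0^{4^j}$, some system satisfies:*

*(a) $\mathbb E\varphi=1$, and always $|C_\alpha|,\lambda_\alpha,\varphi,W\le b_j$;*

*(b) $\mathbb E\Delta\ge1$ and $\mathbb EW+\mathbb E\Xi+\log b_j\le C\,\mathbb E\Delta$.*

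*Proof.* Start from the one-site system and take $b_0$ large. Suppose system $j$ satisfies (a) and $\mathbb E\Delta\ge1$, and write $b=b_j$. Apply the tensor step with

$$\ell=b,\qquad m=b^{10},\qquad a_0=0,\qquad a_s=\frac1{s(s+1)}\quad(1\le s<\ell),\qquad a_\ell=\frac1\ell .$$

With $h=\sum_{s\le b}1/s\ge\log b$, these weights satisfy

$$\sum_{t\ge s}a_t=\frac1s\quad(1\le s\le\ell),\qquad\sum_ssa_s=h,\qquad\sum_{s\ge1}\frac1{s^3a_s}\le h+2.\tag{C.5}$$

*Deterministic bounds.* The new supports have size at most $b^2$, and the new lengths are at most $b^4$. Since $R\ge1/(2\bar\varphi)$, we have $\varphi'\le2b$.

Moreover, $\bar\varphi^{\,s-1}\Omega_s^2\le2$. This is clear if $\bar\varphi\le1$. If $\bar\varphi>1$, it follows from $\Omega_s\le1$ and $\Omega_s\le\bar\varphi^{-s}/R\le2\bar\varphi^{\,1-s}$. As $1/(sa_s)\le b$, (C.4) gives $W'\le2b^3$. The bounds on $\varphi'$ and $W'$ also hold when $\bar\varphi=0$.

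*Expectations.* The four old statistics lie in $[0,b^2]$. By Hoeffding's inequality, all four averages are within $b^{-2}$ of their means, except with probability at most $8e^{-2b^2}$. The deterministic bounds show that the exceptional event contributes $O(1/b)$ to each new expectation.

Outside that event, $\bar\varphi^{\pm s}=1+O(1/b)$ for $s\le b$. Hence

$$\varphi'=1+O(1/b),\qquad\omega_s=(1+O(1/b))a_s,\qquad\Omega_s=(1+O(1/b))/s .$$

To bound $\Delta'$ from below, count the support of a draw only when no other draw uses its copy. Conditionally on that draw, this fails with probability at most $b^2/(m\bar\varphi)$. The sampling description, (C.4) and (C.5) now give

$$\begin{aligned}
\Delta'&\ge(1-O(1/b))\,h\,\bar\Delta,\\
\Xi'&\le(1+O(1/b))\,h\,(\bar\Xi+\log4m),\\
W'&\le(1+O(1/b))(h+2)\,\bar W .
\end{aligned}$$

Rescale $u'$ so that $\mathbb E\varphi'=1$. This multiplies the statistics by $1+O(1/b)$. The resulting system satisfies (a) with $b_{j+1}=b^4$.

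*Summing the losses.* For system $j$, let $\mu_j=\mathbb E\Delta$ and $r_j=\mathbb E(W+\Xi)/\mu_j$. Then $\mu_0=r_0=1$. For large $b_0$, the estimates above give

$$\mu_{j+1}\ge\tfrac12\mu_j\log b_j\ge2\mu_j,\qquad r_{j+1}\le\Big(1+\frac{C'}{\log b_j}\Big)\Big(r_j+\frac{C'\log b_j}{\mu_j}\Big).$$

The series $\sum_j1/\log b_j$ is geometric. Also,

$$\frac{\log b_{j+1}}{\mu_{j+1}}\le\frac8{\mu_j}\le8\cdot2^{-j}.$$

Hence $r_j$ and $(\log b_j)/\mu_j$ are bounded uniformly in $j$, which proves (b). ∎

## D The finite-time law

Both lower bounds end with one tensor step. For $0<\zeta\le1$, it uses the weights

$$a_0=a_\ell=1,\qquad a_s=\frac\zeta{\sqrt{s\ell}}\quad(0<s<\ell).\tag{D.1}$$

They satisfy $\sum_sa_s\le2+2\zeta$ and $\sum_{s\ge1}1/(sa_s)\le2\ell/\zeta$. The vector $u'$ is the unit vector at level $0$.

### D.1 Linear growth in optimal dimension

**Proposition D.1.** *There are universal constants $c>0$ and $C_*\ge1$ such that the following holds for all sufficiently large integers $L$. If*

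$$n\ge L,\qquad N\ge e^{C_*L},\qquad C_*L\le T/n\le e^{\sqrt L/2},$$

*then $\mathcal R_{\rm GD}\ge cL/n$.*

*Proof.* Take the system of Lemma C.3 for which $b=b_j$ satisfies $b\le L^{1/20}<b^4$. Put $\mu=\mathbb E\Delta\in[1,b]$. Then $\mathbb EW$, $\mathbb E\Xi$ and $\log L$ are all $O(\mu)$.

Apply the tensor step with $\ell=\lceil L/\mu\rceil$, $m=L^4$ and weights (D.1) with $\zeta=1$. Note that $\ell\le L\le\ell\mu\le2L$.

By Chebyshev's inequality, with probability at least $1/2$, all four averages are within $1/L$ of their means. We work on this event. For $s\le\ell$, we have $\bar\varphi^{\pm s}\in[1/4,4]$, so $1\le R\le16$. Level $\ell$ of $v'$ has squared norm $\bar\varphi^{-\ell}/R^2\ge2^{-10}$. By (C.4), $W'\le8\ell\bar W=O(L)$.

*Discarding long coordinates.* In the sampling description, the mean length at any level is at most

$$\log2+\ell(\bar\Xi/\bar\varphi+\log2m)\le C_1L$$

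for a universal $C_1$. Let $\mathcal K$ consist of the coordinates of length at most $(C_1+1)L$. This set is deterministic, contains level $0$, and has at most $e^{(C_1+1)L}$ elements.

The length of each draw lies in $[0,b]$, and $\varphi'\le1$. Hoeffding's inequality gives

$$\|v'-\Pi v'\|^2\le\exp\big(-2L^2/(\ell b^2)\big)\le e^{-\sqrt L}.$$

*Large supports.* At level $\ell$, the support sizes of the draws lie in $[0,b]$. Their sum has mean $\ell\bar\Delta/\bar\varphi\ge3L/4$. By Hoeffding's inequality, the sum is at least $L/2$ with probability $1-o(1)$ as $L\to\infty$. Two draws share a copy with probability at most $\ell^2b/(m\bar\varphi)=o(1)$. Thus $v'$ has norm at least $2^{-6}$ on the set

$$\mathcal T=\{\alpha\in\mathcal K:|C_\alpha|\ge L/2\}.$$

*The instance.* Apply Lemma C.1. Its dimension and $n\operatorname{tr}H$ are both at most $e^{(C_1+1)L}(1+\ell b)\le e^{C_*L}\le N$ for large $C_*$. After padding with zero coordinates, the instance is admissible.

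For large $C_*$ and $L$, the right side of (C.3) is at most $2^{-7}$. The GD error therefore has norm at least $2^{-7}$ on $\mathcal T$. By (C.2), its risk is at least $2^{-16}(1-2^{-L/(2n)})$. This is of order $L/n$ because $L\le n$. ∎

### D.2 Reaching the exact constant

**Proposition D.2.** *Fix $\zeta\in(0,1/10]$ and put $\gamma=\min\{\log N,\ n\log(1/\zeta)\}$. If $\gamma$ is sufficiently large in terms of $\zeta$ and $T\ge n\gamma^{3+1/\zeta}$, then*

$$\mathcal R_{\rm GD}\ge(1-10\zeta)\,q_n(N)/8 .$$

*Proof.* Here $o(1)$ refers to $\gamma\to\infty$ with $\zeta$ fixed, which also forces $n\to\infty$. Apply the tensor step to the one-site system, with weights (D.1) and

$$\rho=\gamma^{-1/\zeta},\qquad\ell=\Big\lfloor\frac\gamma{(1+6\zeta)\log(1/\rho)}\Big\rfloor,\qquad m=\lceil\gamma^4/\rho\rceil .$$

Use Lemma C.1 with all coordinates kept. Since $\log m\le(1+5\zeta)\log(1/\rho)$, both the dimension and $n\operatorname{tr}H$ are at most

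$$2(1+\gamma)m^\ell\le e^\gamma\le N .$$

We have $\operatorname{Var}\bar\varphi\le\gamma^{-4}$. Hence $|\bar\varphi-1|\le\gamma^{-3/2}$ with probability $1-o(1)$. On this event, $\bar\varphi^{\pm s}=1+o(1)$ uniformly over $s\le\ell$, so $R\le(1+o(1))(2+2\zeta)$.

As $\bar W\le1/\rho$, (C.4) gives $W'\le\gamma^{2+1/\zeta}$. By (C.3), the GD error is within $o(1)$ of $v'$.

Two draws at level $\ell$ coincide with probability at most $\ell^2/(\rho m\bar\varphi)=o(1)$. The GD error thus has norm at least $(1-o(1))/(2+2\zeta)$ on the coordinates with support size $\ell$. By (C.2) and (2.2),

$$\mathcal R_{\rm GD}\ge(1-o(1))\frac{q_n(\rho^{-\ell})}{8(1+\zeta)^2}\ge(1-o(1))\frac{q_n(e^\gamma)}{8(1+\zeta)^2(1+6\zeta)} .$$

Finally, the definition of $\gamma$ gives $q_n(e^\gamma)\ge(1-\zeta)q_n(N)$. ∎

*Proof of Theorem 4.1(ii).* The upper bound is Proposition A.2. For the lower bound, apply Proposition D.2 with $\zeta=\delta/10$, noting that $\gamma\le\Lambda\log(1/\zeta)$. If $\gamma$ is too small for that proposition, then $q_n(N)\le C_\delta/n$ and the lower bound is trivial. ∎

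### D.3 The stability bound and the remaining regimes

**Lemma D.3 (Known stability bound, specialized to quadratics).** *Both methods satisfy $\mathbb EF_S(\bar w_T)\le8/(7T)$ and $\mathbb EF(\bar w_T)=O(1/T+T/n^2)$.*

*Proof.* Write $e_t=w_t-w^*$, and let $\bar e$ be the averaged error. For $0\preceq A\preceq I$,

$$\|(I-A/4)e\|^2\le\|e\|^2-\tfrac7{16}\|e\|_A^2 .$$

Hence $\|e_t\|\le1$ and $\sum_t\mathbb E\|e_t\|_{H_S}^2\le16/7$. Convexity gives the first claim.

Let $\bar e^{(i)}$ be the averaged error when $H_i$ is replaced by zero, with the same SGD indices $i_t$. Put $d_i=\bar e-\bar e^{(i)}$. All updates are contractions, so

$$\|d_i\|\le\tfrac14\sum_{t<T}\chi_{t,i}\|H_ie_t\|,$$

where $\chi_{t,i}=1/n$ for GD and $\chi_{t,i}=\mathbf 1\{i_t=i\}$ for SGD. Write $\chi_{t,i}$ as $1/n$ plus a martingale difference of conditional variance at most $1/n$. This gives

$$\sum_i\mathbb E\|d_i\|^2\le\frac1{16}\Big(\frac{2T}{n^2}+\frac2n\Big)\sum_{t,i}\mathbb E\|H_ie_t\|^2\le\frac27\Big(1+\frac Tn\Big).$$

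Since $\bar e^{(i)}$ is independent of $H_i$,

$$\mathbb E\|\bar e\|_H^2\le2\mathbb E\|\bar e^{(i)}\|_{H_i}^2+2\mathbb E\|d_i\|^2\le4\mathbb E\|\bar e\|_{H_i}^2+6\mathbb E\|d_i\|^2 .$$

Average over $i$ and use $2/n\le1/T+T/n^2$. ∎

*Proof of Theorem 4.1(i).* It suffices to prove the lower bounds for GD. Since $\|\bar e\|\le1$, every risk is at most $\min\{1,\tau\}/2$.

We first use two standard scalar instances with unit initial error. With the deterministic Hessian $\min\{\tau,1/T\}$, every error in the average is at least $3/4$. With a Bernoulli Hessian of mean $\min\{\tau,1/(n+1)\}$, the whole sample vanishes with probability at least $1/e$. Therefore

$$\mathcal R_{\rm GD}\ge c\max\big\{\min\{\tau,1/T\},\ \min\{\tau,1/n\}\big\}.\tag{D.2}$$

*Case $n\tau<1$.* Here $\Psi=\Theta(\tau)$, and either $1/T\ge\tau$ or $T/n^2\ge\tau$. Both sides of (4.1) have order $\tau$.

*Case $n\tau\ge1$ and $T<n$.* By (D.2) and Lemma D.3, both sides have order $\min\{\tau,1/T\}$.

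*Case $n\tau\ge1$ and $T\ge n$.* The right side of (4.1) has order $\min\{T/n,\Lambda\}/n$.

For the upper bound, Lemma D.3 gives $O(T/n^2)$. Lemma A.1 with $s=-1$ gives $(1-e^{-1})H\preceq H_S+(Z/n)I$, with $\mathbb EZ\le\log(c_{-1}N)$. Combining this with $\mathbb EF_S(\bar w_T)\le8/(7T)$ and the cap $1/2$ gives $O(\Lambda/n)$.

For the lower bound, (D.2) lets us assume that $\min\{T/n,\Lambda\}$ is large. Part (ii) with $\delta=1/16$ gives $\mathcal R_{\rm GD}\ge c\Lambda/n$ whenever $T/n\ge C_2\Lambda^{C_2}$, for a universal $C_2$. Otherwise, take

$$L=\Big\lfloor\frac{\min\{T/n,\ \Lambda-1\}}{C_*}\Big\rfloor .$$

Then $L\le n$, $e^{C_*L}\le N$ and $C_*L\le T/n$. Whichever term attains the minimum, $T/n$ is at most a fixed polynomial in $L$. It is therefore at most $e^{\sqrt L/2}$. Proposition D.1 gives $\mathcal R_{\rm GD}\ge cL/n$, which has the required order. This also proves Corollary 4.2. ∎
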